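# A Dimension Count for Efficient Object-Oriented Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Object-oriented MDPs describe actions by conditions and effects, so that experience in one state carries over to many others. Diuk, Cohen and Littman (2008) showed that, in the deterministic case, a list of at most $k$ condition–effect pairs over $n$ terms can be learned with at most $nk+k+1$ "don't know" answers on non-failure steps. We give a proof with no case analysis: $nk+k+1$ is the dimension of a space of polynomials, and each such answer lowers the dimension. The same proof shows that all predictions are correct, and it gives a smaller bound than the original when the effect type is unknown.

## 1. Introduction

A model-based agent can direct its exploration if it knows which transitions it is able to predict. The KWIK ("knows what it knows") framework (Li et al., 2008) formalizes this requirement: a learner may abstain, but it may never be wrong. Diuk et al. (2008) introduced *Object-Oriented MDPs* (OO-MDPs) and proved KWIK bounds for their deterministic transition dynamics. Their proof follows the bookkeeping of their algorithm, *DOORMAX*. It counts three kinds of update when the effect type is given, and a second argument with two more cases combines competing types.

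In this paper, we replace these five cases with one fact: a proper subspace of a finite-dimensional vector space has smaller dimension. We observe that a list of condition–effect pairs is a system of polynomial equations, and that all such systems lie in one small space. A learner can therefore keep every equation in that space that the data has not refuted. It never has to create a rule, generalize a condition or discard a type.

The original proof is the simplest earlier one we know. It rests on the classical method of learning a conjunction by deleting literals (Valiant, 1984), as does related work on safe action models (Stern & Juba, 2017; Aineto & Scala, 2024; Mordoch et al., 2024). Later work on OO-MDPs extends the setting to stochastic effects (Walsh et al., 2009) and deictic representations (Marom & Rosman, 2018).

Our tools are also known. Li et al. (2008) bound abstentions by a dimension for noise-free linear functions, and our learner is an instance of the closure algorithm (see Helmbold et al., 1990). Sharma et al. (2013) infer loop invariants from the space of polynomials that vanish on sample data. The products in our equations are those of Lagrange interpolation. Our contribution is the encoding of OO-MDP dynamics that lets these tools prove the theorem. The proof relies on no cited result.

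## 2. Notation

Fix an action $a$ and an attribute *att* of a finite deterministic MDP. We write $s.att$ for the value of the attribute in state $s$, and $next(s)$ for its value after $a$ is taken in $s$.

The learner receives an arbitrary, possibly adversarial, sequence of states. At each one, it either predicts $next(s)$, or returns $\perp$ and observes the transition. It has *KWIK bound* $B$ if all its predictions are correct and it returns $\perp$ on at most $B$ non-failure steps. Failures, defined below, are left out of the count exactly as in Diuk et al. (2008, Section 5).

## 3. Object-oriented Representation

An OO-MDP state assigns values to the attributes of a set of objects. In the Taxi domain (Dietterich, 2000), the objects include a taxi and walls, and the taxi's column is an attribute.

The learner is given $n$ Boolean functions of the state, called *terms*, such as $touch_E(taxi, wall)$. Their values in $s$ form a vector $x(s)\in\{0,1\}^n$. A *literal* is a term or its negation, and a *condition* is a conjunction of literals. An *effect* is an operation on the value of an attribute. Effects are grouped into $h$ known *types*, such as increments and constant assignments.

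### 3.1. Transition Dynamics

The behavior of *att* under $a$ is given by an unknown list of condition–effect pairs $(c_1,e_1),\dots,(c_m,e_m)$, with the following meaning:

- **(D1)** If $c_j$ holds in $s$, then $next(s)=e_j(s.att)$.
- **(D2)** On every non-failure step, some $c_j$ holds.

For Diuk et al., a *failure* is a step that leaves the whole state unchanged. When the state changes but *att* does not, *DOORMAX* records an effect such as increment(0), which takes a place on the list. One may instead call every step that leaves *att* unchanged a failure, so that such effects need not be listed. Our proof covers both conventions.

No polynomial bound can in general include the steps at which no condition holds. If the only condition is a hidden assignment to all $n$ terms, an accurate learner can be forced to abstain on the other $2^n-1$ assignments.

## 4. *VANISH*: Learning Deterministic OO-MDPs with Equations

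We call our learner *VANISH*. It needs the following parts of the assumptions of Diuk et al.

**Assumption 1** *The effects $e_1,\dots,e_m$ all have the same type, $\tau^*$.*

**Assumption 2** *These effects are distinct, and $m\le k$ for a known $k\ge 1$.*

**Assumption 3** *For each type and any values $v$ and $y$ of att, exactly one effect of that type takes $v$ to $y$, and the learner can compute it.*

### 4.1. Definitions and Data Structures

- We label the effects of each type by distinct integers, and identify each effect with its label.

- For a state $s$ and a candidate next value $y$, the *point* $p(s,y)$ has coordinates $(x_1,\dots,x_n)=x(s)$ and one further coordinate $z_\tau$ for each type $\tau$. This coordinate is the effect of type $\tau$ that takes $s.att$ to $y$.

- $V_\tau$ is the space of polynomials with rational coefficients spanned by the monomials
$$x_i z_\tau^{\,r}\quad(1\le i\le n,\ 0\le r<k)\qquad\text{and}\qquad z_\tau^{\,r}\quad(0\le r\le k).$$
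Its dimension is $nk+k+1$.

### 4.2. Polynomial Representation of Taxi

Consider the action *East* and the taxi's column, with $k=1$. For brevity we keep two terms, $x_1=touch_E(taxi,wall)$ and $x_2=touch_W(taxi,wall)$. Let $z_1$ be the amount of an increment and $z_2$ the value of an assignment.

A move from column 2 to column 3, starting with a wall to the west, is the point $(x_1,x_2,z_1,z_2)=(0,1,1,3)$. The true rule, "if there is no wall to the east, add 1," is the pair of equations $x_1=0$ and $z_1-1=0$.

### 4.3. Learning Algorithm

The learner takes a set $H$ of candidate types and maintains a single vector space $V$.

> **Algorithm 1** *VANISH*
>
> Start with $V=\sum_{\tau\in H}V_\tau$. For each input state $s$:
>
> 1. **Test.** If there is a value $y$ such that every $f\in V$ vanishes at $p(s,y)$, predict such a $y$.
> 2. **Update.** Otherwise, return $\perp$. Unless the step is a failure, set
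> $$V\leftarrow\{f\in V: f(p(s,next(s)))=0\}.$$

As in *DOORMAX*, known failures can be answered from a separate memory. Doing so only removes steps from the learner's input, so it does not affect the analysis.

The table shows a run with both types on three moves along the top row of Taxi.

| Move | Point | Basis of $V$ afterwards |
|---|---|---|
| (start) | | $1,\ x_1,\ x_2,\ z_1,\ z_2$ |
| $2\to3$ | $(0,1,1,3)$ | $x_1,\ z_1-1,\ x_2-1,\ z_2-3$ |
| $3\to4$ | $(0,0,1,4)$ | $x_1,\ z_1-1,\ x_2+z_2-4$ |
| $0\to1$ | $(0,1,1,1)$ | $x_1,\ z_1-1$ |

The same operation has removed both the irrelevant term and the wrong type, leaving the true rule.

## 5. Analysis

We first treat a given effect type and then an unknown one. The two statements imply Theorem 1 and Corollary 1 of Diuk et al. (2008), respectively.

**Theorem 1** *For any type $\tau$, VANISH with $H=\{\tau\}$ returns $\perp$ on at most $nk+k+1$ non-failure steps. If $\tau=\tau^*$, all its predictions are correct, so it has KWIK bound $nk+k+1$.*

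**Proof:** When the learner returns $\perp$, the true value $next(s)$ has failed the test, so some $f\in V$ is nonzero at $p(s,next(s))$. On a non-failure step, the update removes $f$ and so lowers $\dim V$. This can happen at most $\dim V_\tau=nk+k+1$ times.

For correctness, write $z=z_{\tau^*}$. Let $u_j(x)$ be the number of literals of $c_j$ that $x$ violates, written as a sum of expressions $x_i$ and $1-x_i$. Since $m\le k$, the polynomials
$$\prod_{l=1}^{m}(z-e_l)\qquad\text{and}\qquad u_j(x)\prod_{l\ne j}(z-e_l)\quad(1\le j\le m)\tag{1}$$
lie in $V_{\tau^*}$. Since the effects are distinct, these polynomials all vanish exactly when $z=e_j$ and $u_j(x)=0$ for some $j$. At the point $p(s,y)$, this means that
$$\text{for some } j,\quad c_j \text{ holds in } s \ \text{ and } \ y=e_j(s.att).\tag{2}$$
By (D1) and (D2), every pair $(s,next(s))$ used in an update satisfies (2), so the polynomials (1) never leave $V$. Hence every predicted $y$ satisfies (2), and $y=next(s)$ by (D1). □

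**Corollary 1** *When $H$ contains all $h$ types, VANISH has KWIK bound*
$$d=h(nk+k+1)-(h-1)(n+1).$$

**Proof:** The proof above uses only the dimension of the initial space and the fact that it contains $V_{\tau^*}$. That dimension is now $d$, because the $h$ sets of monomials share $1,x_1,\dots,x_n$ and are otherwise disjoint. □

## 6. Comparison with *DOORMAX*

The proofs above are complete. Here we compare them with the original, show that the same count applies to *DOORMAX* itself, and check the running time.

### 6.1. The Two Arguments

| | Diuk et al. (2008) | This paper |
|---|---|---|
| What the proof tracks | Active types, their effects, and each effect's condition | One vector space |
| Given type | Three cases: new effect, too many effects, generalized condition | The dimension drops |
| Unknown type | Two more cases: a type abstains, two types disagree | The same argument |
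| Correctness of predictions | Left implicit | Proved |
| Bound for a given type | $nk+k+1$ | $nk+k+1$ |
| Bound for $h$ types | $h(nk+k+1)+(h-1)$ | $h(nk+k+1)-(h-1)(n+1)$ |

For $k=1$, the last bound falls from $hn+3h-1$ to $n+h+1$.

### 6.2. The Bound for *DOORMAX*

The count does not depend on changing the algorithm. Until *DOORMAX* discards a type $\tau$, it keeps a list of at most $k$ pairs with distinct effects of that type. On each non-failure sample, it adds a matching pair or weakens the observed effect's condition until it matches. Thus all past non-failure samples satisfy (2) for its current list.

Let $V\subseteq V_\tau$ consist of the polynomials that vanish on those samples. Then $V$ contains the polynomials (1) built from the current list. The predictor for $\tau$ returns $\perp$ only when no condition on its list holds, and then one of these polynomials is nonzero at the new sample. So each non-failure $\perp$ lowers $\dim V$. The predictor therefore returns at most $nk+k+1$ of them while it is active, whether or not $\tau$ is the true type.

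### 6.3. Running Time

Suppose $\tau^*\in H$. To implement *VANISH*, store the vector of monomial values at each point used in an update. There are at most $d$ such vectors, each of length at most $d$. A point passes the test exactly when its vector lies in their span, which Gaussian elimination decides.

The learner need not try every value $y$. The product of $z_{\tau^*}-e$ over the distinct type-$\tau^*$ effects $e$ at stored points has degree at most $k$ and vanishes at all those points, so it lies in $V$. Any $y$ that passes is therefore $e(s.att)$ for one of the at most $hd$ effects at stored points. Given routines for evaluating terms and effects, each step takes time polynomial in $n$, $k$, $h$ and the bit length of the labels.

## 7. Conclusions and Future Work

We derived both KWIK bounds for deterministic OO-MDPs from one dimension count, and obtained correctness from the same encoding. *VANISH* is designed for ease of analysis. Its steps cost more than the string operations of *DOORMAX*, and on particular sequences it may abstain where *DOORMAX* predicts.

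Like the original, our argument needs exact observations, since one noisy transition can remove a true equation. It would be interesting to know whether polynomials that vanish approximately give a similarly short analysis for stochastic effects.
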